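# A sharp insensitivity criterion for extreme values of subcritical processor-sharing queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extreme values of a processor-sharing queue with state-dependent arrival rates $\lambda_n$, service rates $\mu_n$ and a positive service requirement $\eta$ of mean one. We assume that $\limsup\lambda_n/\mu_n<1$ and that $\lambda_n/\mu_n$ decays at most polynomially. This covers stable $M/G/s$ processor-sharing queues, the $M/G/\infty$ queue and subcritical linear birth and death processes with immigration and general lifetimes. We prove that the probability of exceeding level $n$ during a cycle is asymptotically equivalent to its Markovian value $q(n)$ if and only if $n\mathbf E(\eta-1/q(n))^+\to0$. If $\mathbf P(\eta>x)=o(1/(x\log x\log\log x))$, we find the exact asymptotics on both sides of this threshold. When $\lambda_n/\mu_n\to\rho\in(0,1)$ and the mean cycle length is finite, we characterize the laws of $\eta$ for which the Markovian laws of iterated and triple logarithms remain valid. In this case, under the tail condition, both laws hold once the load is multiplied by $\mathbf E\min(\eta,t)$.

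## 1. Introduction and main results

The maximum of a queue or a population over a long time interval is usually studied through regeneration cycles, see [3, 9, 16] and the survey [4]. In this way Marynych and Matsak [14], extending a result of Glasserman and Kou [9], proved a law of the iterated logarithm for the upper fluctuations of the maximum and a law of the triple logarithm for the lower ones. Their theorems require the tail of the cycle maximum up to a bounded factor. Weak limit theorems require it up to asymptotic equivalence. For Markovian birth and death processes this tail is explicit, and the queue-length and population examples in [14] are of this kind; see also [7].

The stationary distributions of these models do not depend on the exponential assumption. If service is shared equally, they depend on the service time only through its mean. This is the classical property of *insensitivity* [8, 10, 18], which extends to the mean time spent in each state during a cycle [5]. In this article we determine when the extreme values are insensitive too, and how they behave when they are not.

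The closest earlier result known to us concerns the $M/G/\infty$ queue. Aldous, Hofri and Szpankowski [2] found the limiting distribution of its maximum under an additional moment assumption; see also [11]. Bounds and comparisons for cycle maxima under other service disciplines appear in [12, 15]. We are not aware of an earlier necessary and sufficient condition in any of our models, or of exact asymptotics for the $M/G/1$ processor-sharing queue with general service times.

Let $\eta$ be a strictly positive random variable with distribution function $G$ and $\mathbf E\eta=1$. Write $\bar G=1-G$ and
$$m(x)=\mathbf E\min(\eta,x)=\int_0^x\bar G(y)\,dy,\qquad \bar m(x)=1-m(x)=\mathbf E(\eta-x)^+ .$$
Let $(\lambda_n)_{n\ge0}$ and $(\mu_n)_{n\ge1}$ be positive numbers. When $n$ customers are present, new ones arrive at rate $\lambda_n$ and each customer is served at rate $\mu_n/n$. The service requirements are independent copies of $\eta$. Denote by $X(t)$ the number of customers at time $t$, with $X(0)=0$, and by $T_1$ the time of the first return to zero. Put
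$$\bar X(t)=\sup_{0\le s\le t}X(s),\qquad q_G(n)=\mathbf P(\bar X(T_1)>n).$$
For exponential $\eta$, the process $X$ is the birth and death chain with rates $\lambda_n,\mu_n$, and $q_G(n)$ equals (see [4])
$$q(n)=\Big(\sum_{j=0}^n\frac1{u_j}\Big)^{-1},\qquad\text{where } u_0=1,\quad u_n=\prod_{j=1}^n\frac{\lambda_j}{\mu_j}.\tag{1}$$

**Definition 1.** The rates satisfy condition $(\mathbb A)$ if $\limsup_{n\to\infty}\lambda_n/\mu_n<1$ and, for some $p>0$, $\lambda_n/\mu_n\ge n^{-p}$ for all large $n$.

This condition involves no monotonicity or smoothness of the rates. Under $(\mathbb A)$, for every $G$,
$$\alpha_T:=\mathbf ET_1=\sum_{n\ge0}u_n/\lambda_n,\tag{2}$$
see Lemma 2. Our first result is the insensitivity criterion.

**Theorem 1.** *Assume $(\mathbb A)$. Then $q_G(n)\sim q(n)$ as $n\to\infty$ if and only if*
$$\lim_{n\to\infty}n\,\bar m(1/q(n))=0.\tag{3}$$
*If also $\liminf\lambda_n/\mu_n>0$, then (3) is equivalent to*
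$$\psi(x):=\bar m(x)\log x\to0,\qquad x\to\infty.\tag{4}$$

Under $(\mathbb A)$, condition (4) always implies (3), and (4) holds if $\mathbf E\eta\log^+\eta<\infty$. It resembles Berman's condition [6] for Gaussian maxima.

To describe what happens beyond the threshold, let $x_n$ be the unique positive solution of
$$x_n\,u_n\,m(x_n)^n=1.\tag{5}$$

**Theorem 2.** *Assume $(\mathbb A)$.*

*(i) For every $G$ there is $c>0$ such that*
$$(1+o(1))\,m(e^{cn})^n\le\frac{q_G(n)}{q(n)}\le(1+o(1))\,m(x_n)^n.\tag{6}$$
*In particular, $\log q_G(n)\sim\log q(n)$.*

*(ii) If*
$$\bar G(x)=o\Big(\frac1{x\log x\log\log x}\Big),\qquad x\to\infty,\tag{7}$$
*then*
$$q_G(n)\sim q(n)\,m(x_n)^n.\tag{8}$$

Thus very heavy tails make overflow *less* likely. Condition (7) is mild: a finite mean already forces $\liminf x\log x\log\log x\,\bar G(x)=0$, so (7) only asks that this limit exist. Remark 2 below shows that (7) cannot simply be omitted.

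We turn to almost sure behavior. Suppose that $\lambda_n/\mu_n\to\rho\in(0,1)$, and put $\gamma=\log(1/\rho)$, $L_2(t)=\log\log t$ and $L_3(t)=\log\log\log t$. For a centering function $B$, consider the relations
$$\limsup_{t\to\infty}\frac{\gamma(\bar X(t)-B(t))}{L_2(t)}=1\quad\text{a.s.},\tag{9}$$
$$\liminf_{t\to\infty}\frac{\gamma(\bar X(t)-B(t))}{L_3(t)}=-1\quad\text{a.s.}\tag{10}$$
Define
$$A(t)=\min\{n:tu_n\le1\},\qquad A_G(t)=\min\{n:tu_nm(t)^n\le1\}.$$
Up to a bounded term, $A$ is the centering of [14] for the Markovian model. The function $A_G$ is obtained from it by multiplying every ratio $\lambda_j/\mu_j$ by $m(t)$.

**Theorem 3.** *Assume that $\lambda_n/\mu_n\to\rho\in(0,1)$ and $\alpha_T<\infty$.*

*(i) Relation (9) holds with $B=A$ if and only if $\liminf_{x\to\infty}\psi(x)/L_2(x)=0$.*

*(ii) Relation (10) holds with $B=A$ if and only if $\lim_{x\to\infty}\psi(x)/L_3(x)=0$.*

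*(iii) Under (7), both relations hold with $B=A_G$.*

**Remark 1.** Assume $(\mathbb A)$ and $\alpha_T<\infty$, and let $H_n$ be the first time $X$ exceeds $n$. It is standard that $q_G(n)H_n/\alpha_T$ converges in distribution to the unit exponential law [4, 9]. Hence (3) is also necessary and sufficient for the time to overflow to obey the Markovian limit theorem with the Markovian normalization. We do not treat the near-critical case $\lambda_n/\mu_n\to1$.

Section 2 expresses $q_G(n)$ through the probability of descending from $n$ to $0$ without exceeding $n$, and estimates the chance of a return on each time scale. The theorems are proved in Section 3. Section 4 applies them to three classical models.

## 2. Preliminaries

Condition $(\mathbb A)$ is assumed throughout. The letter $C$ stands for positive constants that depend only on the rates and on $G$, and that may change between occurrences.

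Put $b_n=n\lambda_n/\mu_n$ for $n\ge1$ and $b_0=b_1$, so that $u_n=b_1\cdots b_n/n!$. Fix $\beta\in(0,1)$ and $d\in\mathbb N$ with $b_j\le\beta(j+d)$ for all $j\ge0$. For some $c_0>0$,
$$u_n\le Ce^{-c_0(n-j)}u_j\quad(j\le n),\qquad\log(1/u_n)=O(n\log n).\tag{11}$$
By (1) and (11), the ratio $h(n):=q(n)/u_n$ lies in $[1/C,1]$.

A *population with rates* $(a_j)$ is a process in which births occur at rate $a_j$ when $j$ individuals are alive, and the lifetimes are i.i.d. They have law $G$ unless stated otherwise. The collection of residual lifetimes is a strong Markov process.

Run a new clock at speed $\lambda_j/b_j$ while $X=j$. For $j\ge1$ this speed is $\mu_j/j$, so on the new clock $X$ becomes a population $Z$ with rates $(b_j)$. This time change is well known, see [13], and it does not affect cycle maxima.

Populations can be constructed from a common Poisson process with intensity $dt\,dy\,G(ds)$ on $(0,\infty)^3$. A point $(t,y,s)$ produces a birth at time $t$ with lifetime $s$ if $y$ does not exceed the current birth rate. This gives a comparison principle. Suppose that $a_i\le a_j'$ whenever $i\le j$, and that the initial individuals of the first population are matched with distinct individuals of the second who live at least as long. Then the first population stays contained in the second.

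We use insensitivity in the following form, which is Theorem 1 of Zachary [18] after rescaling.

**Lemma 1.** *Consider a population with positive rates satisfying $\limsup a_j/j<1$, and with lifetimes distributed as $\tilde\eta>0$, where $\nu=\mathbf E\tilde\eta\le1$. Give mass $\nu^ja_0\cdots a_{j-1}/j!$ to the states of size $j\ge 0$ and, given the size, let the residual lifetimes be independent with density $\mathbf P(\tilde\eta>x)/\nu$. This finite measure is invariant.*

If $Z$ starts with $n$ individuals, comparison with the rates $\beta(j+d)$ yields
$$Z(t)\le I(t)+Y_1(t)+\dots+Y_n(t).\tag{12}$$
Here $I$ is the population with rates $\beta(j+d)$ started from zero. The process $Y_i$ counts the living members of the family of the $i$-th initial individual, in the branching process where everyone gives birth at rate $\beta$. Given the initial state, these processes are independent. A family $Y$ whose ancestor has residual lifetime $r$ satisfies
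$$\mathbf E\int_0^\infty Y(t)\,dt=\frac r{1-\beta},\qquad\mathbf P(Y(t)\ge j+1)\le(\beta\min(t,1))^j,\quad j\ge1.\tag{13}$$
The equality follows by summing over generations. For $t\le1$, the inequality follows by comparison with a Yule process. For $t>1$, the descendants of the ancestor are dominated by the stationary population with rates $\beta(j+1)$, whose size is geometric by Lemma 1.

Similarly, $I$ is dominated by its stationary version, whose size is negative binomial. Hence
$$\inf_t\mathbf P(I(t)=0)>0,\qquad\sup_t\mathbf Ee^{\theta I(t)}<\infty\quad\text{if }\beta e^\theta<1.\tag{14}$$
The first relation shows that $I$, and also $Z$ started from zero, spend a positive expected fraction of time at zero. Their idle periods are exponential, so by the renewal reward theorem their cycles have finite mean. By (12) and (13), $Z$ reaches zero from every initial state.

Let $\mathbf P_n$ be the law of $Z$ started with $n$ individuals whose residual lifetimes $r_1,\dots,r_n$ are independent with distribution function $m$. Let $\mathbf P_n^\tau$ be this law conditioned on $\max_i r_i\le\tau$. Write $\sigma_j$ for the first time at which $Z=j$.

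The next lemma counts a cycle at its last exit from a high level. This idea is used systematically in [1], and the mean occupation times in the proof are known [5].

**Lemma 2.** *Formula (2) holds. Moreover, let $n\ge1$ and let $\Gamma\subset(0,\infty)^n$ be a symmetric Borel set. The probability that a cycle of $Z$ exceeds $n$, and that the residual lifetimes just after its last jump from $n+1$ to $n$ belong to $\Gamma$, equals*
$$u_n\,\mathbf P_n\big((r_1,\dots,r_n)\in\Gamma,\ \sigma_0<\sigma_{n+1}\big).$$

*Proof.* By the ergodic theorem for regenerative processes, the expected occupation measure of a cycle is proportional to the measure of Lemma 1. The mean time at zero is $1/b_0$. Therefore the states of size $j$ have occupation mass $u_j/b_j$, with independent residual lifetimes of density $\bar G$. Undoing the time change gives (2). Since the occupation measure has a density, a.s. no two deaths occur simultaneously.

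For a jump from $n+1$ to $n$, let $\ell>0$ be the time since the previous jump and let $y$ be the state after the jump. Fix $\varepsilon>0$. The intervals of length $\min(\ell,\varepsilon)$ preceding these jumps consist, up to endpoints, of the times with three properties: $Z=n+1$, the smallest residual lifetime $r$ is less than $\varepsilon$, and no birth occurs in the next $r$ units of time. Summing over such jumps in a cycle, we obtain for symmetric measurable $f\ge0$
$$\mathbf E\sum\frac{\min(\ell,\varepsilon)}\varepsilon f(y)=\frac{(n+1)u_{n+1}}{b_{n+1}}\cdot\frac1\varepsilon\int_0^\varepsilon\bar G(r)e^{-b_{n+1}r}\int f(y)\prod_{i=1}^n\bar G(y_i+r)\,dy\,dr.$$
The first factor on the right is $u_n$. Let $\varepsilon\downarrow0$. Since $\bar G(0+)=1$, monotone convergence gives
$$\mathbf E\sum f(y)=u_n\mathbf E_nf(r_1,\dots,r_n).$$

A cycle exceeding $n$ contains exactly one such jump after which $0$ is reached before $n+1$, and other cycles contain none. Take $f(y)=\mathbf 1_\Gamma(y)\,\mathbf P(\sigma_0<\sigma_{n+1}\mid\text{initial state }y)$ and apply the strong Markov property. ∎

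**Lemma 3.** *There are $\theta>0$ with $\beta e^\theta<1$ and $c\in(0,c_0/3]$ such that, for all $n$, $\tau$ and $t$,*
$$\mathbf P_n^\tau(Z(t)\ge n)\le Ce^{-3cn\min(t,1)}.$$

*Proof.* The conditioning makes the $r_i$ stochastically smaller. We may therefore use (12) with i.i.d. families whose ancestors have residual lifetime distribution $m$. Put $\hat t=\min(t,1)$.

The locally bounded function $g(t)=\mathbf EY_1(t)$ satisfies
$$g(t)=\bar m(t)+\beta\int_0^tg(t-s)\bar G(s)\,ds.$$
Its supremum $g^*$ over any interval $[0,t]$ obeys $g^*\le\max(1,\beta g^*)$, so $g\le1$. Substituting this bound into the equation and using the concavity of $m$, we get
$$g(t)\le1-(1-\beta)m(t)\le1-(1-\beta)m(1)\hat t.$$

Fix $\theta_0>0$ with $\beta e^{\theta_0}<1$. By (13) and the bound $\mathbf P(Y_1(t)=0)\le m(t)\le\hat t$,
$$\mathbf E\big[(Y_1(t)-1)^2e^{\theta_0|Y_1(t)-1|}\big]\le C\hat t.$$
Since $e^x\le1+x+x^2e^{|x|}$, for $\theta\le\theta_0$ we obtain
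$$\mathbf Ee^{\theta(Y_1(t)-1)}\le1-\big(\theta(1-\beta)m(1)-C\theta^2\big)\hat t.$$
For suitably small $\theta$ and $c$ this is at most $e^{-3c\hat t}$. Markov's inequality, (12) and (14) finish the proof. ∎

The constants $\theta$ and $c$ are now fixed. The following lemma is the basis of all our estimates.

**Lemma 4.** *For any sequence $\tau_n\to\infty$,*
$$q_G(n)=u_n\,m(\tau_n)^n\big(h(n)-\delta_n+o(1)\big)+\omega_n,\tag{15}$$
*where $0\le\omega_n=o(1/\tau_n)$ and*
$$0\le\delta_n\le\mathbf P_n^{\tau_n}\big(e^{2cn}<\sigma_{n+1}\le n^2\tau_n\big).$$

*Proof.* **Step 1.** By Lemma 2,
$$q_G(n)=u_nm(\tau_n)^n\,\mathbf P_n^{\tau_n}(\sigma_0<\sigma_{n+1})+\omega_n,$$
where $\omega_n$ is the probability that a cycle exceeds $n$ and some residual lifetime at the last exit is larger than $\tau_n$. Such a cycle of $Z$ is longer than $\tau_n$. The cycle length has finite mean, so $\omega_n=o(1/\tau_n)$.

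**Step 2.** Under $\mathbf P_n^{\tau_n}$, the families in (12) have total expected lifetime at most $n\tau_n/(1-\beta)$. They are therefore extinct by time $n^2\tau_n/2$ with probability $1-O(1/n)$. The cycles of $I$ have finite mean, so $I$ has a zero in $[n^2\tau_n/2,n^2\tau_n]$ with probability tending to one. Thus $\mathbf P_n^{\tau_n}(\sigma_0>n^2\tau_n)\to0$.

Fix $K>0$. Since $\sigma_0\ge r_1$, we have $\mathbf P_n^{\tau_n}(\sigma_0\le K/n)\to0$. By Lemma 3 and the bound $b_n\le Cn$,
$$\mathbf P_n^{\tau_n}(K/n<\sigma_{n+1}\le e^{2cn})\le b_n\int_{K/n}^{e^{2cn}}\mathbf P_n^{\tau_n}(Z(t)=n)\,dt\le Ce^{-3cK}+o(1).$$
Set $\delta_n=\mathbf P_n^{\tau_n}(e^{2cn}<\sigma_{n+1}<\sigma_0\le n^2\tau_n)$. These estimates give
$$\lim_{K\to\infty}\limsup_{n\to\infty}\big|\mathbf P_n^{\tau_n}(\sigma_0<\sigma_{n+1})+\delta_n-\mathbf P_n^{\tau_n}(\sigma_{n+1}>K/n)\big|=0.\tag{16}$$

Apply this to exponential lifetimes, with their own constant $c$ and with $\tau_n=n$. Then $\delta_n=0$ eventually, and the conditioning event has probability tending to one. Denote the unconditioned law in this case by $\mathbf P_n^{\exp}$. Lemma 2 gives $\mathbf P_n^{\exp}(\sigma_0<\sigma_{n+1})=h(n)$, and hence
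$$\lim_{K\to\infty}\limsup_{n\to\infty}\big|h(n)-\mathbf P_n^{\exp}(\sigma_{n+1}>K/n)\big|=0.\tag{17}$$

**Step 3.** For fixed $K$, the total variation distance between the laws of $\min(r_1,K/n)$ under $\mathbf P_n^{\tau_n}$ and $\mathbf P_n^{\exp}$ is, for large $n$, at most
$$\int_0^{K/n}\Big|\frac{\bar G(x)}{m(\tau_n)}-e^{-x}\Big|\,dx=o(1/n).$$
So the two models can be coupled in such a way that, with probability $1-o(1)$, all deaths of initial individuals before time $K/n$ coincide.

Use the same coordinates $(t,y)$ of the driving Poisson points in both models. Before $\sigma_{n+1}$, only points with $y\le\beta(n+d)$ matter. Their expected number with $t\le K/n$ is bounded in $n$. Since $G(0+)=0$, with probability $1-o(1)$ all their lifetimes exceed $K/n$ in both models. The two processes then agree up to time $\min(\sigma_{n+1},K/n)$. Hence
$$\mathbf P_n^{\tau_n}(\sigma_{n+1}>K/n)-\mathbf P_n^{\exp}(\sigma_{n+1}>K/n)\to0.$$
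Together with (16) and (17), this gives $\mathbf P_n^{\tau_n}(\sigma_0<\sigma_{n+1})=h(n)-\delta_n+o(1)$. ∎

It remains to bound $\delta_n$. We first show that each individual present at the start costs at most a polynomial factor in the natural bound for overflow, however long that individual lives. Between their deaths, the initial individuals act as permanent customers, a familiar device for processor sharing [17].

**Lemma 5.** *Put $D=p+2$. For all large $n$, all $t\ge1$ and every initial state of size $k\le n$,*
$$\mathbf P(\sigma_{n+1}\le t)\le b_0\,t\,u_n\,m(t)^n\,n^{Dk}.$$

*Proof.* By $(\mathbb A)$, for large $n$ and all $i,j\le n$,
$$b_j/b_i\le n^D,\qquad n/(b_i\,m(1))\le n^D.\tag{18}$$
Call the initial individuals old and all others young. The number $k(s)$ of old individuals alive at time $s$ is deterministic. Truncate the lifetimes of the young at $t$. This does not change $Z$ on $[0,t]$, and the mean lifetime becomes $\nu=m(t)$.

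While $k(s)=i$, the young form a population with rates $(b_{i+j})_{j\ge0}$. Let $w_i$ be its invariant measure from Lemma 1. It gives mass
$$w_i(j)=\nu^j\,b_i\cdots b_{i+j-1}/j!$$
to size $j$. Given the size, the law of the residual lifetimes under $w_i$ does not depend on $i$.

Let $Q_s$ be the law of the young population at time $s$, restricted to the event $\{\sigma_{n+1}>s\}$. We claim that, as measures,
$$Q_s\le n^{D(k-k(s))}\,w_{k(s)},\qquad0\le s\le t.\tag{19}$$
This holds at $s=0$ because $w_k(0)=1$. Between deaths of old individuals it is preserved, since $w_i$ is invariant and the restriction only removes mass. When $k(s)$ drops from $i$ to $i-1$, the measure $Q_s$ is carried by sizes $j\le n-i$. On these sizes, (18) gives
$$w_i(j)/w_{i-1}(j)=b_{i+j-1}/b_{i-1}\le n^D.$$
Simultaneous deaths of old individuals are handled one at a time. This proves (19).

By (18) again,
$$b_nw_i(n-i)=b_0u_n\nu^{n-i}\frac{n!}{(n-i)!\,b_0\cdots b_{i-1}}\le b_0u_n\nu^nn^{Di}.$$
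It remains to insert this bound and (19) into the identity
$$\mathbf P(\sigma_{n+1}\le t)=b_n\int_0^t\mathbf P(Z(s)=n,\ \sigma_{n+1}>s)\,ds.\qquad∎$$

**Lemma 6.** *Let $\tau_n\to\infty$ with $\log\tau_n=O(n\log n)$. For integers $v\ge0$ put*
$$t_v=\tau_nn^{2-v},\qquad\phi_v=\mathbf P_n^{\tau_n}(r_1>t_v/n^3),$$
*and let $\mathcal V_n=\{v\ge1:t_{v-1}>e^{2cn}\}$. For any numbers $k_v\ge0$, which may depend on $n$,*
$$\delta_n\le o(1)+C\sum_{v\in\mathcal V_n}\Big(e^{Cn\phi_v-\theta k_v}+\tau_nu_n\,m(n^2\tau_n)^n\,n^{3-v+Dk_v}\Big).\tag{20}$$
*Moreover, $|\mathcal V_n|=O(n)$, and $t_v/n^3\ge e^{cn}$ for $v\in\mathcal V_n$ and large $n$.*

*Proof.* The last two assertions follow from the definitions. The intervals $(t_v,t_{v-1}]$, $v\in\mathcal V_n$, cover $(e^{2cn},n^2\tau_n]$. By the Markov property at time $t_v$ and Lemma 5,
$$\mathbf P_n^{\tau_n}(t_v<\sigma_{n+1}\le t_{v-1})\le\mathbf P_n^{\tau_n}(Z(t_v)>k_v)+b_0t_{v-1}u_nm(n^2\tau_n)^nn^{Dk_v}.$$

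We bound the first term using (12). By (13), the families with $r_i\le t_v/n^3$ have total expected lifetime at most $Ct_v/n^2$. The probability that one of them survives until $t_v$ is therefore at most $Cn^{-2}$. For every other family, (13) gives $\mathbf E(e^{\theta Y_i(t_v)}\mid r_i)\le C$. By independence, (14) and Markov's inequality,
$$\mathbf P_n^{\tau_n}(Z(t_v)>k_v)\le Cn^{-2}+C(1+C\phi_v)^ne^{-\theta k_v}.$$
Summing over $v\in\mathcal V_n$ gives (20). ∎

The last lemma concerns independent variables. Let $\xi_1,\xi_2,\dots$ be independent unit exponentials, and put $z_j=\max_{i\le j}\xi_i$.

**Lemma 7.** *Almost surely,*
$$\limsup_{j\to\infty}\frac{z_j-\log j}{L_2(j)}=1,\qquad\liminf_{j\to\infty}\frac{z_j-\log j}{L_3(j)}=-1.\tag{21}$$
*For any deterministic sequence $J_i\to\infty$, both relations also hold a.s. along $\mathcal J=\mathbb N\cap\bigcup_i[J_i,J_i^2]$.*

*Proof.* Relations (21) are classical, see [14, Lemma 1]. We show that both values are approached along $\mathcal J$. Fix $\varepsilon\in(0,1)$.

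The independent events $\{\xi_j>\log j+(1-\varepsilon)L_2(j)\}$ have probabilities $j^{-1}(\log j)^{\varepsilon-1}$. Their sum over $\mathcal J$ diverges, and the Borel–Cantelli lemma gives the first assertion.

For the second, put $j_l=l^{2l}$ and $y_l=\log j_l-(1-\varepsilon)L_3(j_l)$. Then $j_le^{-y_l}=o(\log l)$ and $j_{l-1}/j_l\le l^{-2}$. Hence $\sum_l\mathbf P(z_{j_{l-1}}>y_l)<\infty$. The events $\{\max_{j_{l-1}<i\le j_l}\xi_i\le y_l\}$ are independent and have probabilities $l^{-o(1)}$.

The set of $l$ with $j_l\in\mathcal J$ contains integer intervals $[l_0,3l_0/2]$ with arbitrarily large $l_0$. The sum of these probabilities over that set therefore diverges. So a.s. $z_{j_l}\le y_l$ for infinitely many $j_l\in\mathcal J$. ∎

## 3. Proofs of Theorems 1, 2 and 3

*Proof of Theorem 2.* By (5) and (11),
$$x_n\ge1/u_n\ge e^{3cn}/C,\qquad\log x_n=\log(1/u_n)+o(n)=O(n\log n).\tag{22}$$

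(i) Apply Lemma 4 with $\tau_n=e^{cn}$. Then $\delta_n=0$ for large $n$, which gives the lower bound in (6). For the upper bound take $\tau_n=x_n$. The term $\omega_n=o(1/x_n)$ is negligible because $q(n)m(x_n)^n=h(n)/x_n$. Finally, (6) gives $\log(q_G(n)/q(n))=o(n)$, whereas $\log(1/q(n))\ge c_0n-C$.

(ii) Only the lower bound remains to be proved. By (7),
$$\varepsilon_n:=n\log n\sup_{x\ge e^{cn}}x\bar G(x)\to0.$$
Integration gives
$$n\big(m(y)-m(x)\big)\le\varepsilon_n\frac{\log(y/x)}{\log n},\qquad e^{cn}\le x\le y.\tag{23}$$
Together with (22), this implies
$$m(n^sx_n)^n\sim m(x_n)^n\qquad\text{for each fixed }s\in\mathbb R.\tag{24}$$

Fix $K>0$ and apply Lemma 6 with
$$\tau_n=x_nn^{-DK-4},\qquad k_v=K+\frac v{2D}.$$
Since $t_v/n^3=\tau_nn^{-v-1}$, inequality (23) gives $n\phi_v\le2\varepsilon_n(v+1)$ for $v\in\mathcal V_n$ and large $n$. The first terms in (20) therefore sum to at most $Ce^{-\theta K}$ for large $n$, with $C$ independent of $K$.

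Since $n^2\tau_n\le x_n$, equation (5) gives $u_nm(n^2\tau_n)^n\le1/x_n$. The second term in (20) is therefore at most $n^{-1-v/2}$. Thus $\limsup\delta_n\le Ce^{-\theta K}$. By (15) and (24),
$$\liminf_{n\to\infty}\frac{q_G(n)}{q(n)m(x_n)^n}\ge1-Ce^{-\theta K}.$$
Letting $K\to\infty$ proves (8). ∎

We record a consequence of (5):
$$\frac{x_{n+1}}{x_n}\Big(\frac{m(x_{n+1})}{m(x_n)}\Big)^n=\frac{\mu_{n+1}}{\lambda_{n+1}m(x_{n+1})}.$$
The right-hand side eventually exceeds one. Hence $1<x_{n+1}/x_n\le2\mu_{n+1}/\lambda_{n+1}\le2(n+1)^p$ for large $n$. Under (7), relation (24) then gives
$$x_{n+1}/x_n\sim\mu_{n+1}/\lambda_{n+1}.\tag{25}$$

**Remark 2.** If $\liminf\lambda_n/\mu_n>0$, then (7) is necessary for (8) up to the factor $\log\log x$. Indeed, (8) and Lemma 4 with $\tau_n=x_n/2$ imply $m(x_n/2)^n\sim m(x_n)^n$. Hence $nx_n\bar G(x_n)\to0$. In this case $x_{n+1}\le Cx_n$ and $\log x_n=O(n)$, so $\bar G(x)=o(1/(x\log x))$.

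*Proof of Theorem 1.* Lemma 4 with $\tau_n=1/q(n)$ gives
$$q_G(n)/q(n)\le m(1/q(n))^n+o(1).$$
Hence $q_G(n)\sim q(n)$ implies (3).

Conversely, assume (3) and put $\tau_n=1/q(\lfloor n/2\rfloor)$. Then $m(\tau_n)^n\to1$, and $\tau_nu_n\le Ce^{-c_0n/2}$ by (11). For $j=\lfloor n^{2/3}\rfloor$ and large $n$, (11) also gives $1/q(j)\le e^{cn}$. Therefore, uniformly in $v\in\mathcal V_n$,
$$n\phi_v\le n\bar m(e^{cn})\le n\bar m(1/q(j))=o(n^{1/3}).$$
Lemma 6 with $k_v=\sqrt n$ yields
$$\delta_n\le o(1)+Cn\Big(e^{n^{1/3}-\theta\sqrt n}+e^{-c_0n/2}n^{2+D\sqrt n}\Big)\to0.$$
By (15), $q_G(n)\ge(1+o(1))q(n)$. The reverse inequality follows from (6).

If $\liminf\lambda_n/\mu_n>0$, then $\log x$ is of exact order $n$ for $1/q(n)\le x\le1/q(n+1)$. Since $\bar m$ is monotone, (3) and (4) are equivalent. ∎

*Proof of Theorem 3.* Put $R_G(n)=-\log q_G(n)$ and $\Phi(y)=\min\{n:R_G(n)\ge y\}$. On an enlarged probability space we may represent the cycle maxima as $\Phi(\xi_1),\Phi(\xi_2),\dots$. Let $N(t)$ be the number of cycles of $X$ completed by time $t$. Then a.s., for large $t$,
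$$\Phi(z_{N(t)})\le\bar X(t)\le\Phi(z_{N(t)+1}),\qquad N(t)\sim t/\alpha_T.\tag{26}$$

Each of the two centerings has the form $B(t)=\min\{n:U(n)\ge\log t\}$ with $U(n+1)-U(n)\to\gamma$. For $B=A$ take $U(n)=\log(1/u_n)$. For $B=A_G$, under (7), take $U(n)=\log x_n$ and use (25). In either case,
$$\gamma(n-B(t))=(1+o(1))\big(U(n)-\log t\big)+O(1),\qquad n,t\to\infty.$$
Set $\Delta_j=z_j-U(\Phi(z_j))$. The process $N$ takes every nonnegative integer value. By (26), the left-hand sides of (9) and (10) are a.s. equal to
$$\limsup_{j\to\infty}\frac{z_j-\log j-\Delta_j}{L_2(j)}\quad\text{and}\quad\liminf_{j\to\infty}\frac{z_j-\log j-\Delta_j}{L_3(j)},\tag{27}$$
respectively. With $n=\Phi(z_j)$ we have $R_G(n-1)<z_j\le R_G(n)$, and so
$$R_G(n-1)-U(n-1)-C\le\Delta_j\le R_G(n)-U(n).\tag{28}$$

In case (iii), formula (8) reads $q_G(n)\sim h(n)/x_n$. Thus $R_G-U$ is bounded, and so is $(\Delta_j)$. Part (iii) follows from (21) and (27).

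Now let $B=A$. By (22), $x_n\le e^{2\gamma n}$ for large $n$, and (6) gives
$$n\bar m(e^{2\gamma n})-C\le R_G(n)-U(n)\le2n\bar m(e^{cn})+C.$$
In particular $R_G(n)\sim\gamma n$, so $\Phi(z_j)\sim\gamma^{-1}\log j$ a.s. By (28), there is a deterministic $\varkappa>0$ such that a.s., for large $j$,
$$\varkappa\,\psi(j^4)-C\le\Delta_j\le C\psi(j^\varkappa)+C.\tag{29}$$
We shall also use that $\psi(y)\le2\psi(x)$ whenever $1<x\le y\le x^2$.

(i) By (21) and (29), the upper limit in (27) is at most $1$. It is strictly smaller if $\liminf\psi(x)/L_2(x)>0$. Suppose instead that $\psi(y_i)=o(L_2(y_i))$ for some $y_i\to\infty$, and take $J_i=y_i^{1/\varkappa}$. For $j\in[J_i,J_i^2]$ we have $\psi(j^\varkappa)\le2\psi(y_i)$. Hence $\Delta_j=o(L_2(j))$ along $\mathcal J$, and Lemma 7 gives (9).

(ii) If $\psi(x)=o(L_3(x))$, then $\Delta_j=o(L_3(j))$ and (10) follows from (21). Otherwise $\psi(y_i)\ge\varepsilon L_3(y_i)$ for some $\varepsilon>0$ and $y_i\to\infty$. Take $J_i=y_i^{1/8}$. For $j\in[J_i,J_i^2]$ we have $\psi(j^4)\ge\psi(y_i)/2$. By (29) and Lemma 7, the lower limit in (27) is at most $-1-\varkappa\varepsilon/2$. So (10) fails. ∎

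## 4. Applications

**Example 1** (Queuing system $M/G/s$ with processor sharing). Let $\lambda_n=\lambda$ and $\mu_n=\mu\min(n,s)$, where $s\in\mathbb N$ and $\rho=\lambda/(s\mu)<1$. Then $u_n=\rho^ns^s/s!$ for $n\ge s$, $h(n)\to1-\rho$ and $\alpha_T<\infty$. Introduce the truncated load
$$\rho(t)=\rho\,\mathbf E\min(\eta,t).$$
Since $A_G(t)\log(1/\rho(t))=\log t+O(1)$, Theorems 1 and 3 give the following.

**Corollary 1.** *For this queue, $q_G(n)\sim(1-\rho)\rho^ns^s/s!$ if and only if (4) holds. Under (7), almost surely,*
$$\limsup_{t\to\infty}\frac{\bar X(t)\log\frac1{\rho(t)}-\log t}{L_2(t)}=1,\qquad\liminf_{t\to\infty}\frac{\bar X(t)\log\frac1{\rho(t)}-\log t}{L_3(t)}=-1.$$

For exponential $\eta$, the last two relations reduce to Corollary 2 of [14].

**Remark 3.** Suppose that $\bar G(x)\sim\kappa\delta\,x^{-1}(\log x)^{-1-\delta}$ with $\kappa,\delta>0$. Then (7) holds and $\bar m(x)\sim\kappa(\log x)^{-\delta}$. There are three regimes.

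- If $\delta>1$, then $q_G(n)/q(n)\to1$.
- If $\delta=1$, then $q_G(n)/q(n)\to e^{-\kappa/\gamma}$, but both almost sure laws keep their Markovian centering.
- If $\delta<1$, then $\log(q(n)/q_G(n))\sim\kappa\gamma^{-\delta}n^{1-\delta}$. Both laws fail with the Markovian centering, and almost surely
$$\bar X(t)=\frac{\log t}\gamma-\frac{\kappa+o(1)}{\gamma^2}(\log t)^{1-\delta}.$$

**Example 2** (Queuing system $M/G/\infty$). Let $\lambda_n=\lambda$ and $\mu_n=n$. Then $(\mathbb A)$ holds, $q(n)\sim u_n=\lambda^n/n!$ and $\alpha_T=e^\lambda/\lambda$.

**Corollary 2.** *For this queue, $q_G(n)\sim\lambda^n/n!$ if and only if $\bar m(x)=o(L_2(x)/\log x)$. Under (7), almost surely,*
$$\limsup_{t\to\infty}\big(\bar X(t)-A_G(t)\big)=2,\qquad\liminf_{t\to\infty}\big(\bar X(t)-A_G(t)\big)=-1.$$

*Proof.* For $1/q(n)\le x\le1/q(n+1)$ we have $n\sim\log x/L_2(x)$. The first assertion thus follows from Theorem 1.

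Assume (7). For large $n$, $A_G(t)=n$ on $(x_{n-1},x_n]$. By the monotonicity and right-continuity of $\bar X$, it suffices to show that $\bar X(x_n)-n$ has upper limit $2$ and lower limit $0$.

Put $j_n=\lfloor x_n/(2\alpha_T)\rfloor$. Almost surely, for large $n$, $\bar X(x_n)$ lies between the maxima over the first $j_n$ and the first $4j_n$ cycles. By (8) and (25), $j_nq_G(n+i)$ is of exact order $n^{-i}$ for every fixed integer $i$.

Taking $i=2$ and $i=-1$, the first Borel–Cantelli lemma gives $n\le\bar X(x_n)\le n+2$ eventually. Taking $i=1$ and the disjoint blocks of cycles $(j_{n-1},j_n]$, the second Borel–Cantelli lemma gives $\bar X(x_n)=n+2$ infinitely often. Taking $i=0$, we see that the first $4j_n$ cycles stay at or below $n$ with probability bounded away from zero. By Kolmogorov's zero–one law, this happens infinitely often a.s. ∎

**Example 3** (Birth and death processes with general lifetimes). Let $\lambda_n=\lambda n+a$ and $\mu_n=\mu n$, where $\lambda,a>0$ and $\rho=\lambda/\mu<1$. Individuals give birth at rate $\lambda$, immigrants arrive at rate $a$, and the lifetimes are distributed as $\eta/\mu$. Here $\alpha_T<\infty$ and
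$$u_n=\rho^n\prod_{j=1}^n\Big(1+\frac a{\lambda j}\Big)\sim\frac{\rho^nn^{a/\lambda}}{\Gamma(1+a/\lambda)}.$$
With $\rho(t)=\rho\,m(t)$, the definition of $A_G$ gives
$$A_G(t)\log\frac1{\rho(t)}=\log t+\frac a\lambda L_2(t)+O(1).$$
Theorems 1 and 3 now extend Corollary 3 of [14] to non-exponential lifetimes.

**Corollary 3.** *For this process, $q_G(n)\sim(1-\rho)\rho^nn^{a/\lambda}/\Gamma(1+a/\lambda)$ if and only if (4) holds. Under (7), almost surely,*
$$\limsup_{t\to\infty}\frac{\bar X(t)\log\frac1{\rho(t)}-\log t}{L_2(t)}=1+\frac a\lambda,\qquad\liminf_{t\to\infty}\frac{\bar X(t)\log\frac1{\rho(t)}-\log t-\frac a\lambda L_2(t)}{L_3(t)}=-1.$$
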